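# Riemann-Lebesgue Forests with Many Weak Variables: An Exponential Gain and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

The Riemann-Lebesgue Forest (RLF) of Qin and Huang sometimes cuts a node on the response and lets a local random forest route the query. We study how much such cuts can gain in a linear model with Gaussian noise and $s$ equally weak variables among $d$ binary features, when $s\to\infty$ and $\log(nd)=o(s/\log s)$. In this regime ordinary forests explain a vanishing share of the signal. A tuned RLF with large leaves and subsampled local forests explains a fixed share, and $n=s^7$ observations suffice when $d$ is polynomial in $s$. For this version we find the exact limiting risk. Unless the signal is weak, the best constant control probability makes about 1.44 Lebesgue cuts per path.

We also prove lower bounds. If all leaves, including local ones, have at least polylogarithmic size, then no control rule makes RLF consistent, and the data-driven rule explains nothing in the limit. At small noise no constant control probability explains more than about 51.0% of the signal, while 50.9% is attained. With no condition on the leaves, explaining a fixed share requires $\Omega(s/\log^3 n)$ local trees.

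## 1 Introduction

Random Forest (RF) [1], an average of CART trees [2], is a standard tool for regression. It struggles when the signal is spread thinly over many variables. A tree grown on $n$ points reads about $\log_2 n$ coordinates of a query, so the forest is shrunk heavily toward the mean response.

Several works describe this weakness. Tan, Agarwal and Yu [13] proved that a single honest tree needs a sample exponential in the number of active variables of an additive model. The risk of forests in sparse models is analyzed in [7, 12]. Shrinkage by averaging is discussed in [5, 8], and [5] points out that rescaling can undo it for a linear signal.

Qin and Huang [10] proposed a different remedy. Their trees mix ordinary "Riemann" cuts with "Lebesgue" cuts, which split a node by the value of the response. They proved that the optimal Lebesgue cut reduces variance at least as much as the optimal Riemann cut. They also reported a gain over RF on a benchmark whose signal is mostly a sum of thirty variables, and asked how to choose the probability that controls the mixture. Their inequality does not account for the routing of a new query, and we know of no earlier theorem that separates the test risks of RLF and RF.

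In this paper we prove such a separation in a binary analogue of their benchmark, and we show where the gain stops. The main idea is that a diverse forest of depth $\ell$ predicts roughly

$$\frac{\ell}{s}\,f(x)$$

for a centered linear signal $f$ in $s$ variables. This is a poor estimate of $f(x)$, but it has the right sign. The first Lebesgue cut on a path falls at the center of the responses, so the sign is all that it needs. It then returns a prediction of full size.

Later Lebesgue cuts undo this gain. Take standard Gaussian responses and consider the positive half. Its mean is 0.80, while its optimal threshold is 0.98. The shrunken local forest predicts about 0.80 for almost every query, so almost every query is sent down. The same happens at every further cut, and the prediction returns to zero. One Lebesgue cut therefore helps greatly, while many do not help at all.

Section 2 gives the model and the algorithm. Section 3 states the lower bounds and the exact risk, and shows that a suboptimal threshold escapes the ceiling at small noise. Section 4 evaluates the formulas, and Section 5 discusses limitations. All proofs are in the appendix.

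## 2 Methodology

Section 2.1 fixes the model. Sections 2.2 and 2.3 recall the algorithm of [10] and state our conditions on its parameters.

### 2.1 Preliminary

The data $\mathcal D_n$ consist of $n$ independent copies of $(X,Y)$, where $X$ is uniform on $\{-1,1\}^d$, $d\ge s$, and

$$Y=f(X)+\sigma\varepsilon,\qquad f=\rho S,\qquad S(x)=\frac1{\sqrt s}\sum_{j=1}^s x_j. \tag{1}$$

The noise $\varepsilon$ is standard normal and independent of $X$. The constants $\rho,\sigma>0$ are fixed, with $\rho^2+\sigma^2=1$.

For an estimator $R$ and an independent query $X$, put $\operatorname{Risk}(R)=\mathbb E(R(X)-f(X))^2$. The zero predictor has risk $\rho^2$, and we call $1-\operatorname{Risk}(R)/\rho^2$ the *explained share*.

Write $\Lambda=\log(nd)$. Limits are taken in the regime

$$s\to\infty,\qquad \Lambda=o(s/\log s), \tag{2}$$

and all tuning parameters may depend on $s$. Throughout, $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$.

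A *cube* $C$ is a subset of $\{-1,1\}^d$ obtained by fixing some coordinates. Their number is the *depth* of $C$, and the other coordinates are *free*. We write $P(C)=\mathbb P(X\in C)$ and $\mu_C=\mathbb E[Y\mid X\in C]$.

### 2.2 Riemann-Lebesgue Tree

A node holds the sample points in $C\times I$, for a cube $C$ and an interval $I$. A node with more than $M_{node}$ points is cut in one of two ways.

- **Riemann cut.** Draw $m_{try}$ free coordinates, or all of them if fewer remain. Split on the one with the largest reduction $L$ in empirical variance, breaking ties at random.
- **Lebesgue cut.** Split into $\{Y<z\}$ and $\{Y\ge z\}$, at the response value $z$ with the largest variance reduction $\tilde L$. Fit a local forest of $M_{local}$ CART trees to the node. A query goes to the upper child when this forest predicts at least $z$.

Each local tree uses its own uniform resample of the node, drawn with or without replacement and no larger than the node. Cuts with an empty child are excluded, and a node with no available cut of the chosen type is a leaf. Every leaf predicts its mean response.

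A *control rule* chooses the type of each cut from the training data and the randomness drawn so far. The two rules of [10] make a Riemann cut with probability $\tilde p$. The *data-driven rule* takes $\tilde p=\tilde L/(L+\tilde L)$. The *constant rule* uses the same tuned $\tilde p$ at all nodes. We also consider the *root rule*, which makes a Lebesgue cut at the root and nowhere else.

### 2.3 Riemann-Lebesgue Forest

The forest $R$ averages $M$ trees, grown independently on uniform subsamples of size $k$, where $M_{node}<k\le n$. Put $D=\log_2(k/M_{node})$, the depth of a balanced tree. We use two conditions.

**(A) Large leaves.** $M_{node}\ge\Lambda^5$. Each local tree is grown on at least $\Lambda^5$ points and never cuts a node with fewer than $\Lambda^5$ points.

**(B) Subsampled local forests.** Condition (A) holds. Subject to it, each local tree is grown on $k_{local}$ points to depth $\ell\ge1$, where

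$$m_{try}\ge d/4,\qquad k_{local}\ge 2^\ell s^2\Lambda^5,\qquad M_{node}\ge (M_{local}k_{local})^2\Lambda^3 .$$

Under both conditions, all cuts and leaf values come from the same data. No honesty is assumed.

## 3 Theoretical analysis of RLF

### 3.1 Lower bounds for all leaf sizes

Our first result needs neither condition, so it covers fully grown trees.

**Theorem 3.1.** *In model (1) with $n,d\ge3$, there is a constant $c_0$, depending only on $\sigma$, with the following properties.*

*(i) Let $R$ be an average of trees with Riemann cuts only. Each tree is grown by any rule on a subsample or bootstrap sample of size at most $n$, and predicts the mean response in nonempty leaves. Then*
$$\operatorname{Risk}(R)\ge\rho^2-c_0\sqrt{\frac{\log n\,\log\Lambda}{s}} .$$

*(ii) Every RLF, with any control rule, satisfies*
$$\operatorname{Risk}(R)\ge\rho^2-c_0\sqrt{\frac{M_{local}\log^3n}{s}} .$$

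Thus, if $\log d\le s$, RF needs $\exp(\Omega(s/\log s))$ observations to explain a fixed share. RLF with the default $M_{local}=10$ needs $\exp(\Omega(s^{1/3}))$. The proof uses the argument of O'Donnell and Servedio [9] for bounding the correlation of a decision tree with a sum of bits. It also uses a potential function, which shows that a path has only logarithmically many Lebesgue cuts.

### 3.2 Effect of repeated Lebesgue cuts

Set $b_1=\infty$, and let $b_{j+1}$ be the optimal Lebesgue threshold for the law of $Z$ given $0<Z<b_j$. Put $a_0=0$ and $a_j=\mathbb E[Z\mid 0<Z<b_j]$. Lemma A.2 shows that these numbers are well defined and that $\sqrt{2/\pi}=a_1>a_2>\cdots\to0$. Define

$$\alpha(\lambda)=e^{-\lambda}\sum_{j\ge1}\frac{\lambda^j}{j!}\,a_j,\qquad \alpha(\infty)=0 .$$

For one tree $T$, let $K$ be the number of Lebesgue cuts on the path of $X$. Let $\xi=1$ or $\xi=-1$ according as the first of them sends $X$ up or down, and let $\xi=0$ if $K=0$.

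**Theorem 3.2.** *Assume (1), (2) and (A). For every control rule,*
$$\mathbb E\,(T(X)-\xi a_K)^2\to0. \tag{3}$$
*Moreover, the following hold for all choices of $M$, $M_{local}$ and $m_{try}$.*

*(i) For every control rule, $\liminf\operatorname{Risk}(R)\ge\mathbb E\big(\rho|Z|-\sqrt{2/\pi}\big)_+^2>0$.*

*(ii) For the data-driven rule, $\operatorname{Risk}(R)\to\rho^2$.*

*(iii) For the constant rule with $D\to\infty$ and $(1-\tilde p)D\to\lambda\in[0,\infty]$,*
$$\liminf\operatorname{Risk}(R)\ge\mathbb E\big(\rho|Z|-\alpha(\lambda)\big)_+^2 .$$
*If $\lambda\in\{0,\infty\}$, then $\operatorname{Risk}(R)\to\rho^2$.*

In particular, when $D\to\infty$, every $\tilde p$ that does not vary with $s$ explains nothing in the limit. A constant rule can help only if $1-\tilde p$ is of order $1/D$.

### 3.3 Exact risk and the optimal control probability

For $0<\kappa<\infty$, let $\psi_\kappa(u)=2\Phi(\sqrt\kappa\,u)-1$ and $r=\sqrt{\kappa/(1+\kappa)}$. For $\kappa=\infty$, let $\psi_\kappa=\operatorname{sign}$ and $r=1$.

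**Theorem 3.3.** *Assume (1), (2) and (B), with $M\to\infty$ and $M_{local}\,\ell/s\to\kappa\in(0,\infty]$. Use the constant rule with $D\to\infty$ and $(1-\tilde p)D\to\lambda\in(0,\infty)$, and put $\alpha=\alpha(\lambda)$. Then $R(X)-\alpha\psi_\kappa(S(X))\to0$ in $L^2$, and*

$$\operatorname{Risk}(R)\to\rho^2-2\sqrt{\tfrac2\pi}\,\rho\,\alpha\, r+\tfrac2\pi\,\alpha^2\arcsin(r^2). \tag{4}$$

*The same conclusions hold for the root rule, with $\alpha=\sqrt{2/\pi}$.*

The function $\Phi$ appears because the forest averages noisy threshold decisions, as in the analysis of bagging by Bühlmann and Yu [3]. Formula (4) has three consequences.

1. **An exponential gain.** Let $d$ be polynomial in $s$ and $n=s^7$. Take $k=\lceil0.632n\rceil$, $\ell=1$, $M_{local}=\lceil\kappa s\rceil$, and the smallest $k_{local}$ and $M_{node}$ allowed by (B). Then $M_{node}=s^{6+o(1)}$, so $D\to\infty$ and the theorem applies. The limit (4) is below $\rho^2$ for small $\kappa$, whatever $\rho$ is. RF needs $\exp(\Omega(s/\log s))$ observations to match it. By Theorem 3.1(ii), this number of local trees is optimal up to a factor $O(\log^3s)$.

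2. **The optimal control probability.** We have
$$e^\lambda\alpha'(\lambda)=a_1-\sum_{j\ge1}(a_j-a_{j+1})\frac{\lambda^j}{j!},$$
which decreases strictly from $a_1$ to $-\infty$. So $\alpha$ has a unique maximizer $\lambda^*\approx1.44$. Since $\frac2\pi\arcsin(r^2)\le r$, the limit (4) decreases in $\alpha$ on $[0,\rho\sqrt{2/\pi}]$. If $\rho\ge\sqrt{\pi/2}\,\alpha(\lambda^*)\approx0.522$, the best constant rule under (B) is therefore
$$1-\tilde p\sim\frac{\lambda^*}{\log_2(k/M_{node})}$$
for every $\kappa$. This answers the question of [10] in our setting.

3. **The best local forest is finite.** The derivative of (4) in $r$ tends to $+\infty$ as $r\to1$, so the optimal $\kappa$ is finite.

### 3.4 Cutting at the mean

The ceiling in Theorem 3.2 is caused by the variance-optimal threshold, which differs from the node mean. Let $T_J$ be a single tree of depth $J$ that makes only Lebesgue cuts, with each threshold placed at the mean response of its node.

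**Theorem 3.4.** *Assume (1), (2) and (B), with $\ell=1$, $M_{local}/s\to\infty$ and $D\to\infty$. Then*
$$\lim_{J\to\infty}\lim_{s\to\infty}\operatorname{Risk}(T_J)=\frac{\sigma^4}{\rho^2},\qquad \lim_{J\to\infty}\lim_{s\to\infty}\operatorname{Risk}(\rho^2T_J)=0 .$$

By (3), the same tree with optimal thresholds has iterated limiting risk $\rho^2$. At small noise, the cut with the best variance reduction therefore explains nothing, while a worse cut explains almost everything. Zhang and Luo [16] study such splitting rules as approximations to a single random variable, where no routing is involved.

## 4 Numerical illustration

The numbers in this section are rounded values of the formulas above, not simulation results. We have

$$(a_1,\dots,a_5)\approx(0.798,\ 0.453,\ 0.231,\ 0.116,\ 0.058),\qquad \alpha(\lambda^*)\approx0.416 .$$

Table 1 lists limiting explained shares, with $\kappa$ optimized. The value $\rho^2=2/3$ gives a signal-to-noise ratio of 2, as in the benchmark of [10].

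**Table 1.** Limiting explained share in regime (2). Constant rules have $D\to\infty$.

| Method | $\rho^2=2/3$ | $\rho\to1$ |
|---|---|---|
| RF, upper bound | 0 | 0 |
| Data-driven rule under (A) | 0 | 0 |
| Constant rule, attained under (B) | 0.587 | 0.509 |
| Any constant rule, upper bound under (A) | 0.589 | 0.510 |
| Root rule, attained under (B) | 0.835 | 0.763 |
| Any control rule, upper bound under (A) | 0.842 | 0.768 |

At both noise levels, the constructions come within one percentage point of the bounds.

## 5 Discussion and Limitation

In model (1), a Lebesgue cut helps because it turns the sign of a shrunken forest into a prediction of full size. For signals of this kind, our results favor one Lebesgue cut with a large local forest over many cuts with small ones.

Our analysis uses binary features and equal coefficients. Theorems 3.2–3.4 require large leaves, so they do not cover the default $M_{node}=5$ or fully grown local trees. Only Theorem 3.1 does, and we do not know whether the ceiling persists there. The exponent 7 is not optimized, and sparse linear regression is far more efficient in this model than either forest. Finally, because $s\to\infty$, our results do not conflict with the gain that [10] reports for the data-driven rule with 35 active variables.

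## References

[1] L. Breiman. Random forests. *Machine Learning*, 45:5–32, 2001.

[2] L. Breiman, J. Friedman, R. Olshen and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

[3] P. Bühlmann and B. Yu. Analyzing bagging. *Annals of Statistics*, 30:927–961, 2002.

[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[5] N. Mahler. Refit or average? Joint and separate ridge fits on the same randomly grown trees. arXiv:2612.48316, 2026.

[6] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 148–188, 1989.

[7] T. Mei, Y. Fan, M. Leng and J. Lv. CART random forests as sequential allocation over random opportunity sets. arXiv:2605.26675, 2026.

[8] L. Mentch and S. Zhou. Randomization as regularization: a degrees of freedom explanation for random forest success. *Journal of Machine Learning Research*, 21, 2020.

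[9] R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*, 37:827–844, 2007.

[10] T. Qin and W.-M. Huang. Riemann-Lebesgue forest for regression. *Transactions on Machine Learning Research*, 2025. We follow the version arXiv:2402.04550.

[11] G. Simons. A martingale decomposition theorem. *Annals of Mathematical Statistics*, 41:1102–1104, 1970.

[12] V. Syrgkanis and M. Zampetakis. Estimation and inference with trees and forests in high dimensions. In *COLT*, 2020.

[13] Y. S. Tan, A. Agarwal and B. Yu. A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. In *AISTATS*, 2022.

[14] A. Trushkin. Sufficient conditions for uniqueness of a locally optimal quantizer for a class of convex error weighting functions. *IEEE Transactions on Information Theory*, 28:187–198, 1982.

[15] S. Wager and G. Walther. Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388, 2015.

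[16] Z. Zhang and H. Luo. Stabilizing the splits through minimax decision trees. arXiv:2502.16758, 2025.

## A Appendix

Put $h=\log_2n$. There are at most $(2d+1)^h\le e^{\Lambda^2}$ cubes of depth at most $h$. Given $X\in C$, the variable $Y-\mu_C$ is symmetric and sub-Gaussian with variance proxy 1.

We use Theorem 4 of Hoeffding [4]: the expectation of a continuous convex function of a sum sampled without replacement is at most its value under sampling with replacement. Hence the Chernoff and Bernstein bounds apply to both kinds of resampling.

### A.1 Proof of Theorem 3.1

Let $g$ be computed by a decision tree on the bits of $x$ that has at most $Q$ leaves and reads no bit twice. Along the path of a uniform $X$, the means $\mu_C$ form a martingale with increments at most $s^{-1/2}$ in absolute value. The expected length of the path is the entropy of the leaf $C(X)$, which is at most $\log_2Q$. By Cauchy–Schwarz,

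$$|\mathbb E_X[fg]|=|\mathbb E_X[\mu_{C(X)}g]|\le\sqrt{\frac{\log_2Q}{s}}\;\|g\|_2 . \tag{5}$$

Since $\operatorname{Risk}(R)\ge\rho^2-2\mathbb E[fR]$, it suffices to bound $\mathbb E[fT]$ for each tree $T$.

*Part (i).* Here $Q\le n$, so we need $\mathbb E\|T\|_2^2=O(\log\Lambda)$. Let the resample have size $k$, let $N(C)$ count its points in $C$, and put $B=32\Lambda^2$.

Apply Chernoff's bound first to the data and then to the resample. Outside an event of probability at most $2e^{-\Lambda^2}$, every cube with $kP(C)\ge B$ holds at least $nP(C)/2$ data points and has $N(C)\ge kP(C)/4$. Leaves are nonempty, so every leaf then satisfies $P(C)\le BN(C)/k$. Two applications of Jensen's inequality give

$$e^{\|T\|_2^2/4}\le\sum_{\text{leaves }C}P(C)\,e^{\bar Y_C^2/4}\le\frac Bk\sum_{i\in\text{resample}}e^{Y_i^2/4}.$$

The right side has expectation at most $\sqrt2B$. So the good event contributes at most $4\log(1+\sqrt2B)$ to $\mathbb E\|T\|_2^2$. Its complement contributes $O(1)$, by $|T|\le\max_i|Y_i|$ and Cauchy–Schwarz.

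*Part (ii).* We first count Lebesgue cuts.

**Lemma A.1.** *If the responses have range $\Delta$ and smallest gap $\gamma>0$, then every path has at most $K_{\max}=1+2\log_2(n\Delta/\gamma)$ Lebesgue cuts.*

*Proof.* For a node $A$, put

$$U(A)=\sum_{i\in A}\big(\max_AY-Y_i\big),\qquad V(A)=\sum_{i\in A}\big(Y_i-\min_AY\big).$$

Neither quantity increases when we pass to a child. Let a Lebesgue cut have children $A_-,A_+$ with means $\bar Y_-<\bar Y_+$. Every response in $A_-$ is at most $(\bar Y_-+\bar Y_+)/2$, since otherwise assigning each point to the nearer mean would give a better cut. Hence

$$U(A_-)\le\tfrac12|A_-|(\bar Y_+-\bar Y_-)\le\tfrac12\sum_{i\in A_-}\big(\max_AY-Y_i\big)\le\tfrac12U(A).$$

Symmetrically, $V(A_+)\le V(A)/2$. So each Lebesgue cut at least halves $UV$. At every node that is cut, $\gamma^2\le UV\le(n\Delta)^2$. ∎

The Gaussian noise gives $\mathbb P(\gamma<t)\le n^2t/\sigma$, and $\mathbb E\max_iY_i^2=O(\log n)$. Hence $\mathbb EK_{\max}=O(\log n)$.

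The bits read while evaluating $T(x)$ are determined by the final leaf and the leaves reached in the local trees on the way. Thus $T$ is a decision tree with $Q\le n^{1+K_{\max}M_{local}}$. Now (5) and Cauchy–Schwarz give $\mathbb E[fT]=O\big(\sqrt{M_{local}\log^3n/s}\big)$. ∎

### A.2 Lebesgue cuts of a Gaussian law

Let $\nu$ be a law with mean $m$. For a threshold $z$, let $q=\nu(-\infty,z)$, and let $m_-,m_+$ be the conditional means on the two sides. The variance reduction is

$$\tilde L_\nu(z)=q(1-q)(m_+-m_-)^2=\frac{\big(\int_{y<z}(y-m)\,d\nu\big)^2}{q(1-q)} . \tag{6}$$

Let $\nu_I$ be the law of $Z$ given $Z\in I=(a,b)$. Part (a) below is classical [14].

**Lemma A.2.**

*(a) $\tilde L_{\nu_I}$ has a unique maximizer $z_I$. For $I=\mathbb R$ it is $0$, and the maximum is $2/\pi$.*

*(b) If $I=(0,b)$ with $b\le\infty$, then $\mathbb E[Z\mid Z\in I]<z_I<b/2$. Hence $a_j<b_{j+1}$ for $j\ge1$, and $b_j\to0$.*

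*(c) If probability laws $\nu_s$ satisfy $\sup_t\big|\int_{y<t}y^i\,d(\nu_s-\nu_I)\big|\to0$ for $i=0,1,2$, then the maximizers and the maximum of $\tilde L_{\nu_s}$ converge to those of $\tilde L_{\nu_I}$.*

*Proof.* By Cauchy–Schwarz,

$$\tilde L_\nu(z)\le\min\Big\{\frac1{1-q}\int_{y<z}(y-m)^2d\nu,\ \frac1q\int_{y\ge z}(y-m)^2d\nu\Big\}. \tag{7}$$

(a) By (7), $\tilde L_{\nu_I}$ vanishes at both ends of $I$. Its derivative is the density of $\nu_I$ at $z$ times $(m_+-m_-)\big[(m_+-z)-(z-m_-)\big]$.

Given $z<Z<b$, the variable $Z-z$ has density proportional to $e^{-zu-u^2/2}$ on $(0,b-z)$. This family decreases with $z$ in likelihood ratio order, so $m_+-z$ decreases strictly. Likewise $z-m_-$ increases strictly. There is therefore exactly one stationary point. The case $I=\mathbb R$ follows by symmetry.

(b) At $z=z_I$, put $v=z-m_-=m_+-z$. On $(0,z)$, let $g(u)=\phi(z-u)/\phi(z)>1$ and $H(u)=\int_0^ug>u$. Then

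$$v=\frac{\int_0^z ug(u)\,du}{H(z)}<\frac{\int_0^zHg}{H(z)}=\frac{H(z)}2=\frac{\mathbb P(0<Z<z)}{2\phi(z)} .$$

The same computation with $g(u)=\phi(z+u)/\phi(z)<1$ gives $v>\mathbb P(z<Z<b)/(2\phi(z))$. Hence $q>1/2$, and $m=z+v(1-2q)<z$. Since $\phi$ decreases on $I$, we also have $z/2<v<(b-z)/2$, so $z<b/2$.

(c) By (6), the criteria converge uniformly on compact subintervals of $I$. By (7), they are eventually uniformly small outside a large compact subinterval. Now apply (a). ∎

### A.3 Sampling estimates

From now on, $s$ is large. Call an event *negligible* if its probability is $O(s^{-c})$ for every $c$. Since $\Lambda\ge\log s$, events of probability $e^{-\Lambda^2}$ are negligible, and so is $\{\max_i|Y_i|>\Lambda\}$. Negligible events do not affect $L^2$ limits of predictions, because $\mathbb E\max_iY_i^4=O(\Lambda^2)$.

The next lemma is a union bound over cells, in the manner of [15].

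**Lemma A.3.** *Take $k\le n$ independent observations and put $N_C=kP(C)$. Outside an event of probability at most $e^{-\Lambda^2}$, for all cubes with $N_C\ge\Lambda^3$, all intervals $I$, and $i=0,1,2$,*

$$\frac1{N_C}\sum_{t:\,X_t\in C,\ Y_t\in I}(Y_t-\mu_C)^i=\mathbb E\big[(Y-\mu_C)^i1_{Y\in I}\mid X\in C\big]+O\Big(\frac{\Lambda}{\sqrt{N_C}}\Big). \tag{8}$$

*On the same event, any cube holding $m\ge\Lambda^4$ of the observations has $N_C\ge m/4$. The lemma also holds for observations drawn conditionally on a cube, with $P(C)$ the conditional probability.*

*Proof.* Let $g(u)$ be one of $1,u_+,u_-,u^2$. For $j\ge2$, the variable $g(Y-\mu_C)1\{X\in C,\,Y\le y\}$ has $j$-th moment at most $P(C)\,j!\,c^j$, with $c$ absolute. By Bernstein's inequality, its sum is within $O(\Lambda\sqrt{N_C})$ of its mean, except with probability $e^{-3\Lambda^2}$.

Take a union bound over $g$, over the cubes of depth at most $h$, and over $k$ values of $y$ that divide the mean into equal parts. Monotonicity extends the bound to all $y$, at an extra cost of $1/k$ in (8). Taking differences gives all intervals.

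Suppose that $C$ holds $m$ points and $N_C<m/4$. Freeing coordinates one at a time gives a cube $C'\supset C$ with $m/4\le N_{C'}<m/2$. By (8), $C'$ holds fewer than $m$ points, a contradiction. The conditional version has the same proof. ∎

Put $\delta=(\Lambda\log s/s)^{1/4}$, which tends to 0 by (2). Call $C$ *central* if $|\mu_C|\le\delta$. A cube of depth at most $h$ has $s-o(s)$ free signal coordinates. So the central limit theorem and (8) give

$$\frac1{N_C}\sum_{t:\,X_t\in C,\ Y_t\in I}Y_t^i=\mathbb E[Z^i1_{Z\in I}]+o(1),\qquad i=0,1,2, \tag{9}$$

uniformly over intervals and over central cubes with $N_C\ge\Lambda^3$.

**Lemma A.4.** *Consider a decision tree independent of $X$. Outside a negligible event, all cubes of depth at most $h$ on the path of $X$ are central, and so are their halves.*

*Proof.* By Azuma's maximal inequality, $|\mu_C|$ exceeds $\delta/2$ within $h$ steps with probability at most $2e^{-\delta^2s/(8h)}$. By (2), $\delta^2s/(h\log s)\to\infty$. One more step changes $\mu_C$ by at most $s^{-1/2}\le\delta/2$. ∎

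### A.4 Proof of Theorem 3.2

We work on the event that Lemma A.3 holds for the subsample of $T$ and that $\max_i|Y_i|\le\Lambda$. A node that is cut holds more than $\Lambda^5$ points. Hence every cube of $T$ has $N_C\ge\Lambda^5/8$, and so has depth at most $h$.

Fix $J\ge2$. Put $I_0=\mathbb R$ and $I_j=(0,b_j)$.

**Step 1: forced paths.** Routing reveals many bits of $X$, so Lemma A.4 does not apply directly to the true path. For $e\in\{+,-\}$, define a *forced path* as follows. It follows $X$ at Riemann cuts, takes side $e$ at its first Lebesgue cut, and takes side $-e$ at all later ones.

A forced path is the path of $X$ in an ordinary decision tree independent of $X$. This remains true if, at its $j$-th Lebesgue node, we continue into one specified local tree. Lemma A.4 applies to each of these paths. We treat $e=+$, as the other case is symmetric.

**Step 2: local forests predict the node mean.** Let $A=C\times I$ be the $(j+1)$-th Lebesgue node of the forced path, with $j<J$. Suppose that the endpoints of $I$ are within $o(1)$ of those of $I_j$. We claim that, outside a negligible event, the local forest at $A$ predicts $a_j+o(1)$ at $X$.

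Consider one local tree. For a cube $C'\subset C$, let $N'_{C'}$ be the expected number of its resampled points in $C'$, given the node. Apply Bernstein's inequality to the resampling. Outside a negligible event, for all $C'$ of depth at most $h$:

- the resampled count is $N'_{C'}+O\big(\Lambda\sqrt{N'_{C'}}+\Lambda^2\big)$;
- the resampled sum of responses is within $O\big(\Lambda^2\sqrt{N'_{C'}}+\Lambda^3\big)$ of its expectation.

If the local tree cuts such a cube $C'$, then (A) gives $N'_{C'}\ge\Lambda^5/2$. The resample is no larger than the node, so $C'$ holds at least $\Lambda^5/2$ sample points. By Lemma A.3, each half $C''$ has $N_{C''}\ge\Lambda^5/16$, and hence depth at most $h$. By induction, these bounds hold throughout the local tree.

By Step 1, the local leaf $C''$ of $X$ and its parent are central, outside a negligible event. By (9), $C''$ holds a fraction $1/2+o(1)$ of the points of $A$ in its parent. So $N'_{C''}\ge\Lambda^5/5$, and this also holds if $C''$ is the local root. The leaf value is therefore within $O(\Lambda^{-1/2})$ of the sample mean over $C''\times I$. By (9), that mean is $a_j+o(1)$.

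Thus each local tree fails only on a negligible event. By Markov's inequality, at most a fraction $s^{-2}$ of them fail, outside a negligible event. All predictions are bounded by $\Lambda\le s$, and the claim follows.

**Step 3: proof of (3).** By (9) and Lemma A.2(c), the first Lebesgue threshold on the forced path is $o(1)$. By induction, the interval after $j\le J$ Lebesgue cuts has endpoints within $o(1)$ of those of $I_j$. For $1\le j<J$, the next threshold is $b_{j+1}+o(1)$.

Since $a_j<b_{j+1}$, Step 2 shows that the local forest there sends $X$ down. Hence, outside a negligible event, the true path agrees with the forced path of sign $\xi$ through its first $J$ Lebesgue cuts. If $K=0$, it agrees with both forced paths.

If $K\le J$, then (9) gives $T(X)=\xi a_K+o(1)$. If $K>J$, then $|T(X)|$ and $a_K$ are both at most $b_J+o(1)$. So the limit superior in (3) is at most $4b_J^2$. Let $J\to\infty$.

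**Step 4: parts (i) and (ii).** By (3) and the triangle inequality, $R(X)$ is within $o(1)$ in $L^2$ of a variable bounded in absolute value by $a_1$. The central limit theorem for $S(X)$ gives (i).

For (ii), follow the path that $X$ would take if all cuts were Riemann. At each node of this path that is cut, Lemmas A.2(c) and A.4 give $\tilde L=2/\pi+o(1)$, and (8) gives $L=O(1/s+\Lambda^2/N_C)$. The numbers $N_C$ halve at each step. So the chance of choosing any Lebesgue cut is at most a negligible term plus

$$\sum L/\tilde L=O(h/s+\Lambda^{-3})\to0 .$$

By (3), $R(X)\to0$ in $L^2$.

**Step 5: part (iii).** The path of $X$ meets one node per level. We may therefore use one coin per level without changing the joint law of $(\mathcal D_n,X,T(X))$. Let $K'$ count the Lebesgue coins among the first $\lfloor D\rfloor$ levels. It is binomial and independent of $(\mathcal D_n,X)$. The Poisson limit theorem, or $a_j\to0$ when $\lambda=\infty$, gives $\mathbb Ea_{K'}\to\alpha(\lambda)$.

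By Step 3 and (9), a node of the path at level $t$, below $j\le J$ Lebesgue cuts, holds $k2^{-(t-j)}\big(\mathbb P(Z\in I_j)+o(1)\big)$ points. If it holds more than $M_{node}$ points, then both types of cut are available, by (9) applied to its halves. So such a node is cut when $t<D-O_J(1)$, and is a leaf when $t>D+O_J(1)$.

Let $K^\pm$ count the Lebesgue coins among the first $\lfloor D\rfloor\pm t_J$ levels, for a large constant $t_J$. Outside a negligible event,

$$\min(K^-,J)\le\min(K,J)\le\min(K^+,J).$$

If $\lambda<\infty$, then $\mathbb P(K^-\ne K^+)\to0$. If $\lambda=\infty$, then $\mathbb P(K^-<J)\to0$. In both cases, $\min(K,J)=\min(K',J)$ with probability tending to one. Letting $J\to\infty$ and using (3), we obtain

$$\mathbb E(a_K-a_{K'})^2\to0,\qquad \mathbb E\,(T(X)-\xi a_{K'})^2\to0. \tag{10}$$

Thus $\mathbb E[R(X)\mid X]$ is within $o(1)$ in $L^2$ of a function bounded in absolute value by $\mathbb Ea_{K'}$. Jensen's inequality gives the lower bound. If $\lambda\in\{0,\infty\}$, then $\mathbb Ea_{K'}^2\to0$, so $R(X)\to0$ in $L^2$. ∎

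### A.5 Proof of Theorem 3.3

It remains to find the law of $\xi$. Let $C\times\mathbb R$ be the first Lebesgue node on the path. Outside a negligible event, $C$ is central and $N_C\ge M_{node}/4$.

**Step 1: the threshold.** Let $\tilde L_C$ be the criterion (6) for the law of $Y-\mu_C$ given $X\in C$. It is an even function. This law is the convolution of $N(0,\sigma^2)$ with a law tending to $N(0,\rho^2)$. So its density and the derivative of its density converge uniformly to $\phi$ and $\phi'$.

Hence $\tilde L_C$ converges in $C^2[-1,1]$, uniformly in $C$, to

$$\frac{\phi(u)^2}{\Phi(u)(1-\Phi(u))}=\frac2\pi\Big(1-\Big(1-\frac2\pi\Big)u^2+O(u^4)\Big).$$

It follows that $\tilde L_C(0)-\tilde L_C(u)\ge u^2/10$ on a fixed neighborhood of 0.

By Section A.4, $z-\mu_C$ lies in this neighborhood. By (8), the empirical criterion differs from $\tilde L_C$ there by $O(\Lambda/\sqrt{M_{node}})$. Therefore $(z-\mu_C)^2=O(\Lambda/\sqrt{M_{node}})$, and (B) gives

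$$|z-\mu_C|\le\frac1{s\Lambda}. \tag{11}$$

**Step 2: reduction to fresh samples.** The node was selected using the data, so its points are not independent. We handle all possible nodes at once.

Fix a query $x$, a cube $C\ni x$ of depth at most $h$, and a number $t$. Let $F_C(t)$ be the probability, given the subsample of $T$, that a local forest grown at $C\times\mathbb R$ predicts at least $t$ at $x$. Let $F_C^\circ(t)$ be the corresponding probability for an *ideal* forest, whose trees use independent fresh samples from the law given $X\in C$.

Put $w=M_{local}k_{local}$. Condition on which sample points lie in $C$, and suppose that there are $N>M_{node}$ of them. These points are independent. The $w$ draws of the local forest are distinct except with probability $w^2/N$, so

$$|\mathbb EF_C(t)-F^\circ_C(t)|\le w^2/N\le\Lambda^{-3}.$$

A given point is drawn with probability at most $w/N$, so changing it changes $F_C(t)$ by at most $w/N$. The bounded differences inequality [6] gives

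$$\mathbb P\big(|F_C(t)-\mathbb EF_C(t)|>\Lambda^{-1/2}\big)\le2e^{-2N/(w^2\Lambda)}\le2e^{-2\Lambda^2}.$$

Take a union bound over the cubes and the two values $t_\pm=\mu_C\pm1/(s\Lambda)$. By (11), outside a negligible event, the conditional probability of sending $x$ up lies between $F_C^\circ(t_+)-o(1)$ and $F_C^\circ(t_-)+o(1)$.

**Step 3: the ideal forest.** Apply Lemma A.3 to each of the $M_{local}\le n$ fresh samples. With probability $1-o(1)$, every cube $C'$ at most $\ell$ levels below $C$ has sample mean $\mu_{C'}+o(1/s)$, and its count has relative error $o(1/s)$. So $\sqrt L=\rho/\sqrt s+o(1/s)$ for a signal coordinate, while $\sqrt L=o(1/s)$ for any other coordinate.

At least $s/2$ signal coordinates are free, so a candidate set misses all of them with probability at most $(3/4)^{s/2}$. The query meets at most $M_{local}\ell\le n=e^{o(s)}$ candidate sets. Hence, with probability $1-o(1)$, every local tree reads exactly $\ell$ signal bits of $x$, and the forest predicts

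$$\mu_C+\frac{\rho}{M_{local}\sqrt s}\sum_{i=1}^{M_{local}}V_i+o(1/s). \tag{12}$$

Here $V_i$ is the sum of the signal bits read by tree $i$. To define $V_i$ on all outcomes, let a tree that reads fewer than $\ell$ signal bits continue with uniformly chosen unread free signal bits.

The law of an ideal tree is invariant under permutations of the free signal coordinates of $C$. So the law of $V_i$ is unchanged if we shuffle those bits of $x$ uniformly. Reading a shuffled list adaptively is sampling without replacement. The $V_i$ are therefore independent sums of $\ell$ draws without replacement from the free signal bits of $x$.

Suppose that $C$ is central and that $1/B\le|S(x)|\le B$ for a constant $B$. Since $\ell\le h=o(s)$,

$$\mathbb EV_i=\frac{\ell\,(S(x)+o(1))}{\sqrt s},\qquad \operatorname{Var}V_i=\ell(1+o(1)),\qquad \mathbb E(V_i-\mathbb EV_i)^4=O(\ell^2).$$

The last bound uses [4]. Also $M_{local}\to\infty$, because $\kappa>0$. The Berry–Esseen theorem and (12) now give, uniformly in such $C$ and $x$,

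$$F_C^\circ(t_\pm)=\Phi\Big(\sqrt{M_{local}\ell/s}\,\big(S(x)+o(1)\big)\Big)+o(1)=\frac{1+\psi_\kappa(S(x))}2+o(1).$$

**Step 4: averaging.** Condition on the data, the query, the subsample, all coins, and the cuts above the first Lebesgue node. Let $B\to\infty$ after $s\to\infty$. Steps 2 and 3 show that, on $\{K\ge1\}$, the conditional mean of $\xi$ is $\psi_\kappa(S(X))+o_P(1)$.

By (10), $a_{K'}1_{K=0}\to0$ in $L^2$. Since $K'$ is independent of $(\mathcal D_n,X)$, (10) then gives

$$\mathbb E[T(X)\mid\mathcal D_n,X]-\alpha(\lambda)\,\psi_\kappa(S(X))\to0\quad\text{in }L^2 .$$

For the root rule $K=1$, and (3) gives the same statement with $a_1$ in place of $\alpha(\lambda)$.

The trees are conditionally independent, so $R(X)$ is within $O(M^{-1/2})$ in $L^2$ of this conditional mean. Finally, $\psi_\kappa(u)=\mathbb E\operatorname{sign}\big(ru+\sqrt{1-r^2}\,Z\big)$. Gaussian regression and the Gaussian orthant formula give

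$$\mathbb E[Z\psi_\kappa(Z)]=r\sqrt{2/\pi},\qquad \mathbb E\psi_\kappa(Z)^2=\tfrac2\pi\arcsin(r^2).$$

Expanding $\mathbb E(\rho Z-\alpha\psi_\kappa(Z))^2$ yields (4). ∎

### A.6 Proof of Theorem 3.4

Fix $J$. Split the law of $Y$ recursively at conditional means, to depth $J$. This gives finitely many deterministic intervals, which converge to those obtained from the law of $Z$. Let $Q_J(u)$ be the conditional mean of $Z$ on the limiting interval of depth $J$ that contains $u$.

Put $\eta=\Lambda/\sqrt k$. The density of $Y$ is bounded, so (8) and induction show that all thresholds and leaf values of $T_J$ are within $O(\eta)$ of their population values, outside a negligible event. A node therefore differs in a fraction $O(\eta)$ of its points from $\{t:Y_t\in I\}$, where $I$ is the corresponding population interval.

By (B), $w\eta\to0$, $w^2/k\to0$ and $\eta=o(1/s)$. So the $w$ draws of the local forest can be coupled, with probability $1-o(1)$, to independent observations from the law given $Y\in I$.

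Write $\mathbb E_I$ for expectation under this law, and put $m_I=\mathbb E_IY$. Under it, the signal coordinates are exchangeable and the other coordinates are independent of $Y$. For $j\le s$,

$$\mathbb E_I[Y\mid X_j=x_j]=m_I+\beta(x_j-\theta),\qquad \theta=\frac{\mathbb E_IS}{\sqrt s},\qquad \beta=\frac{\operatorname{Cov}_I(Y,S)}{\sqrt s\,(1-\theta^2)} .$$

The pair $(S,Y)$ tends to a standard Gaussian pair with correlation $\rho$. Hence $\mathbb E_IS=\rho m_I+o(1)$. Also $\sqrt s\,\beta=\rho\operatorname{Var}_I(Y)+o(1)$, which has a positive limit.

By Bernstein's inequality and a union bound over coordinates and local trees, all candidate leaf means are accurate to $o(1/s)$ with probability $1-o(1)$. As in Step 3 of Section A.5, the local trees then read independent uniform signal coordinates. The average bit read is $S(X)/\sqrt s+O_P(M_{local}^{-1/2})$. Since $M_{local}/s\to\infty$, the local prediction minus the threshold is

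$$\frac\beta{\sqrt s}\big(S(X)-\rho m_I+o_P(1)\big).$$

With probability tending to one, each node therefore sends $X$ up exactly when $S(X)/\rho>m_I$. The leaf values are bounded outside a negligible event, so $T_J(X)-Q_J(S(X)/\rho)\to0$ in $L^2$. For any constant $c$, it follows that

$$\operatorname{Risk}(cT_J)\to\mathbb E\big(c\,Q_J(Z/\rho)-\rho Z\big)^2 .$$

Simons [11] proved that the martingale obtained by repeatedly splitting a square-integrable variable at its conditional means converges to that variable almost surely. Thus $Q_J(u)\to u$ for almost every $u$. Moreover $|Q_J(u)|\le|u|+1$, because $\mathbb E[Z\mid Z>a]\le a+\sqrt{2/\pi}$ for $a\ge0$. By dominated convergence, the last limit tends to $(c/\rho-\rho)^2$ as $J\to\infty$. Taking $c=1$ and $c=\rho^2$ completes the proof. ∎
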